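# A SHORT PROOF OF THE STABILIZATION THEOREM FOR FG-GRAMMARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Drášil assigned a linear grammar FG(L, C, i) to the words of length at most i of a language L and a finite set C of nontrivial contexts. His main theorem says that these grammars stabilize, up to the names of nonterminals, exactly when L is C-finite and C is complete with respect to L. (As his proof requires, the 0th fragment counts as a fragment, and the auxiliary mapping of the construction may depend on i.) We derive the theorem from one elementary property of finite families of languages. The proof exhibits the limit grammar and works for every choice of the auxiliary mapping.

**Key words.** Grammatical inference, linear grammar, fragment, maximal derivative, C-finite language, complete set of contexts.

**MS Classification.** 68Q32, 68Q42.

## 1. INTRODUCTION

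The derivatives of a language can serve as nonterminals of a linear grammar generating it. This approach is due to M. Novotný (see [5]), and it is related to K. Tanatsugu's inference of harmonic linear languages ([6], [3]). A characterization of another family of linear languages by classes of contexts appears in [4]. M. Drášil [2] built grammars from the derivatives of finite fragments of a language and determined when they stabilize ([2, Theorem 4.10]). We know of no other proof of that theorem.

The proof in [2] rests on eight lemmas and a corollary. It compares truncated derivatives in pairs, with separate arguments for equal, infinite and finite derivatives. It then stabilizes the nonterminals and the two kinds of rules in successive stages, using a principal set of contexts, a principal mapping and two degrees of the language.

The present proof needs neither that case analysis nor those auxiliary notions. We order the derivatives of the language itself by the relation "is a fragment of" and keep the maximal ones. In a finite family, each maximal member is identified by a finite fragment (4.1). This one fact lets us write down the grammar for any sufficiently large index (4.3), and it also yields the necessity of C-finiteness (4.2).

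No result of [2] is assumed, but several of its ideas remain. These are the use of shortest contexts, the counting of infinite derivatives before finite ones, and the division of terminal rules into two kinds. The formula for c and the criterion of suitability obtained in 4.3 correspond to [2, 4.6 (iii) and 4.8]. Lemma 4.1 is a simple relative of D. Angluin's tell-tale sets [1].

## 2. PRELIMINARY DEFINITIONS AND NOTATION

Languages are subsets of V\*, where V is a finite alphabet, and λ is the empty word. A *context* is a pair of words w = (u, v). Its length is |w| = |u| + |v|, and it is *nontrivial* if |w| > 0. Contexts form a monoid under (u, v) ∘ (u′, v′) = (uu′, v′v). We write [C] for the submonoid generated by C. The *derivative* of Q by w = (u, v) is Q_w = {t; utv ∈ Q}, so that (Q_x)_y = Q_{x∘y}.

For n an integer or ∞, put nQ = {t ∈ Q; |t| ≤ n}. Then

(nQ)_w = (n − |w|)(Q_w).

The sets nQ are the *fragments* of Q, and P ⊑ Q means that P is a fragment of Q. This is a partial order with least element ∅. The following immediate facts are used freely.

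- The fragments of one language form a chain, on which ⊑ agrees with ⊆.
- A union of fragments of Q is a fragment of Q.
- A proper fragment is finite.

Fix a language L and a finite set C of nontrivial contexts. Put

D = {L_x; x ∈ [C]} ∪ {∅}.

The language L is *C-finite* if D is finite. Let U be the set of words that belong to some member of D and cannot be written as urv with (u, v) ∈ C and r ∈ V\*. The set C is *complete* with respect to L if the words of U have bounded length, that is, if U is finite.

## 3. CONSTRUCTION OF FG-GRAMMARS

We recall the construction of [2]. For a positive integer i, let P(i) consist of iL and all nonempty sets (iL)_x with x ∈ [C]. This family is finite. Let M(i) be the set of its maximal elements under ⊑. No derivative of iL has more words than iL, so iL ∈ M(i). For Q ∈ P(i) put

c(i, Q) = max {i − |x|; x ∈ [C], Q = (iL)_x}.

A *C-mapping* is a sequence of maps φ_i: P(i) → M(i) with Q ⊑ φ_i(Q) for all Q ∈ P(i). Such a sequence always exists.

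An *FG-rule* is a rule Q → uPv, where Q ∈ M(i), w = (u, v) ∈ C, Q_w ∈ P(i) and P = φ_i(Q_w). It is *suitable* if Q contains every word of the set uPv whose length is at most c(i, Q).

The grammar FG(L, C, i) has nonterminals M(i), starting symbol iL, and two sets of rules:

- R₁(i) consists of the suitable FG-rules.
- R₂(i) consists of the rules Q → t, where Q ∈ M(i), t ∈ Q, and t ∉ uPv for every rule Q → uPv of R₁(i).

These grammars *stabilize* if, from some index on, they coincide up to renaming nonterminals. The language L is *FG-grammatizable by means of C* if they stabilize for some C-mapping.

**3.1. Remark.** We have made explicit three conventions that [2] needs.

(a) Both sides of the main theorem refer to the same set C. The version in which both sides assert the existence of C follows at once.

(b) The map φ_i depends on i. For L = a\* and C = {(a, λ)}, the set {λ, a} has to be sent to iL for each i.

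(c) The set 0Q is a fragment of Q. The definition in [2] mentions only positive indices, but [2, Lemma 4.1] uses index 0 when a context has length i. The theorem is false without it: for L = a\* and C = {(a, a)}, the set {λ} would be an extra nonterminal for even i only. Negative indices and ∞ are just a convenience and do not change the order on P(i).

## 4. MAXIMAL DERIVATIVES, STABILIZATION OF FG-GRAMMARS

**4.1. Lemma.** *For every finite family F of languages there is a positive integer k with the following property: if A is maximal in (F, ⊑), B ∈ F and kA ⊑ B, then A = B.*

**Proof.** Let A be maximal and B ≠ A. If kA ⊑ B held for infinitely many positive k, then A would be a union of fragments of B. This would give A ⊑ B, against maximality. So each of the finitely many pairs (A, B) excludes only finitely many k. □

**4.2. Lemma.** *If card M(i) ≤ p for all i, then L is C-finite.*

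**Proof.** Suppose that D contains a family F of p + 1 infinite languages. All of them are maximal in F. Take k from 4.1. For each A = L_x ∈ F and all large i we have kA ⊑ (iL)_x ∈ P(i), so kA is a fragment of a member of M(i). Fix an i that serves all of F. Two distinct A, B ∈ F share such a member, so kA and kB are comparable, say kA ⊑ kB ⊑ B. This contradicts 4.1.

Hence the family E of infinite members of D is finite. Choose m so that mV\* contains each finite language among L and the A_w with A ∈ E, w ∈ C. The members of E and the subsets of mV\* together form a finite family. It contains L and is closed under derivatives by contexts of C, so it contains every L_x with x ∈ [C]. □

Now let L be nonempty and C-finite. Let M be the set of maximal elements of (D, ⊑), and note that ∅ ∉ M. For A ∈ M put

d(A) = min {|x|; x ∈ [C], L_x = A},

T(A) = A − ⋃ {uA_w v; w = (u, v) ∈ C, A_w ∈ M}.

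**4.3. Lemma.** *Let L be nonempty and C-finite. For all sufficiently large i and every C-mapping, FG(L, C, i) is, up to renaming, the grammar with nonterminals M, starting symbol L, and rules*

- *A → uA_w v, where A ∈ M, w = (u, v) ∈ C and A_w ∈ M;*
- *A → t, where A ∈ M, t ∈ T(A) and |t| ≤ i − d(A).*

**Proof.** Apply 4.1 to D to obtain k such that

(1)  A ∈ M, B ∈ D and kA ⊑ B imply A = B.

The case B = ∅ shows that kA ≠ ∅ for A ∈ M. Let i be so large that i − d(A) ≥ k + |w| for all A ∈ M and w ∈ C ∪ {(λ, λ)}. The renaming will be

A ↦ A′ = (i − d(A))A.

Since kA ⊑ A′ ⊑ A, it is injective by (1).

(a) *Nonterminals.* Let A ∈ M. A shortest context x ∈ [C] with L_x = A gives A′ = (iL)_x ∈ P(i). For arbitrary x ∈ [C] we have (iL)_x ⊑ L_x, so by (1)

(2)  kA ⊑ (iL)_x implies L_x = A, and hence |x| ≥ d(A) and (iL)_x ⊑ A′.

This applies whenever A′ ⊑ (iL)_x. Therefore A′ ∈ M(i) and c(i, A′) = i − d(A).

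Conversely, let Q = (iL)_x ∈ M(i), and choose A ∈ M with L_x ⊑ A. Both Q and kA are fragments of A. Thus either Q ⊑ kA ⊑ A′, or kA ⊑ Q and then Q ⊑ A′ by (2). Maximality of Q gives Q = A′. In particular iL = A′ for some A ∈ M, and (2) with x = (λ, λ) shows that this A is L.

(b) *The rules of R₁(i).* Let Q = A′ and w = (u, v) ∈ C. By the choice of i,

k(A_w) ⊑ Q_w ⊑ A_w.

Suppose that A_w ∈ M. Then Q_w ≠ ∅, so there is an FG-rule Q → uB′v with B ∈ M and B′ = φ_i(Q_w). From k(A_w) ⊑ Q_w ⊑ B′ ⊑ B and (1) we get B = A_w. The rule is suitable, because uB′v ⊆ A and Q contains all words of A of length at most c(i, Q).

Conversely, suppose that Q → uB′v is a suitable FG-rule, where B ∈ M. The words of u(kB)v lie in uB′v and have length at most k + |w| ≤ c(i, Q). Hence they lie in Q, that is, kB ⊆ Q_w. Both of these sets are fragments of B, so kB ⊑ Q_w ⊑ A_w. By (1), A_w = B ∈ M.

Thus R₁(i) consists exactly of the rules A′ → u(A_w)′v with A_w ∈ M.

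(c) *The rules of R₂(i).* Consider such a rule, and let t ∈ Q = A′. If t = urv, then r ∈ Q_w ⊆ (A_w)′ ⊆ A_w. So t ∈ u(A_w)′v if and only if t ∈ uA_w v. Consequently Q → t belongs to R₂(i) exactly when t ∈ A′ ∩ T(A). □

The main theorem now follows.

**4.4. Theorem** (Drášil [2] for (i) ⇔ (ii)). *For any language L and any finite set C of nontrivial contexts, with the definitions of Sections 2 and 3, these three conditions are equivalent:*

(i) *L is FG-grammatizable by means of C.*

(ii) *L is C-finite and C is complete with respect to L.*

(iii) *The grammars FG(L, C, i) stabilize for every C-mapping.*

*When they hold, the limit grammar does not depend on the C-mapping and generates L.*

**Proof.** If L = ∅, then (ii) holds, the C-mapping is unique, and all FG(L, C, i) are the same grammar, with no terminal rules. So let L ≠ ∅.

Stabilization bounds card M(i). Hence, by 4.2, each of the three conditions implies that L is C-finite, and we may assume this. By 4.3, whichever C-mapping is used, the grammars stabilize if all the sets T(A), A ∈ M, are finite. Otherwise their numbers of rules are unbounded. It remains to show that all T(A) are finite if and only if U is finite.

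Every member of D is contained in a member of M, so U is contained in the union of the finitely many sets T(A). Conversely, each word of T(A) − U belongs to a set uA_w v with w = (u, v) ∈ C and A_w ∉ M. Such an A_w is a proper fragment of a member of D, and so it is finite. Thus T(A) − U is finite, and the equivalence is proved.

The limit grammar has the rules A → uA_w v for A_w ∈ M and A → t for t ∈ T(A), regardless of the C-mapping. Each A ∈ M is the union of T(A) and these sets uA_w v. As the contexts of C are nontrivial, induction on |t| shows that A derives t if and only if t ∈ A. Taking A = L finishes the proof. □

**4.5. Examples.** (a) Let L = a\* ∪ {b} and C = {(a, λ), (b, λ)}, and write A = a\*. Then D = {L, A, {λ}, ∅} and M = {L, A}, and k = 1 satisfies (1). For every i ≥ 3 the grammar is, up to renaming,

L → aA | b | λ,  A → aA | λ.

At each such index, φ_i may send {λ} to either nonterminal. The FG-rule for the context (b, λ) is unsuitable under both choices.

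(b) Let L = b\* and C = {(a, λ)}. Then M = {L} and T(L) = U = L. The grammar FG(L, C, i) merely lists the words of iL, so C-finiteness alone does not give stabilization.
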